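# A Short Proof of the Optimal Regret Order for Task Recommendation with Gold Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform can learn which tasks a worker will accept and solve by occasionally recommending gold tasks, which have known answers but earn nothing. Kang and Tay modeled this as a multi-armed bandit problem and showed that the best possible regret over $n$ time steps has order $\sqrt n$. They gave three strategies that attain this order. Their analysis of the greedy strategy rests on a finite-time theorem for $\epsilon$-greedy policies and on a further series of tail bounds. We give a short, self-contained proof for all three strategies. It uses one product of weights per arm, whose expectation under the greedy strategy shrinks by the factor $1-1/r$ in epoch $r$. The only inequalities that our upper bounds invoke are those of Cauchy–Schwarz and Markov. The proof also relaxes the condition on the exploration constant from $c>\max\{5d^2,2\}$ to $c>2$.

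## 1 Introduction

A crowdsourcing platform usually cannot tell whether a worker's answer is correct. It therefore measures the worker with gold tasks. Each gold task takes the place of useful work, but with too few of them the platform may choose the wrong task category and will estimate the worker's reliability poorly. In [1], Kang and Tay formulated this trade-off as a multi-armed bandit (MAB) problem. Their main result is that the optimal regret has order $\sqrt n$, and that this order is attained by greedy recommendation (GR), by uniform-pulling recommendation (UR), and by an $\epsilon$-first strategy.

Nearly all of the difficulty lies in GR, whose gold tasks are chosen adaptively. The proof in [1, Theorem 2] has three parts. It first quotes the $\epsilon$-greedy theorem of Auer, Cesa-Bianchi and Fischer [2, Theorem 3]. It then passes from accepted to recommended gold tasks by a binomial calculation. Finally, it bounds an inverse moment of the number of recommended gold tasks through four tail estimates, adapting an argument of [3]. The theorem of [2] is itself proved by counting exploration steps with Bernstein's inequality and summing Hoeffding bounds over the possible sample sizes. Exploration steps are counted similarly in recent work such as [4]. We know of no other proof for GR.

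In this paper, we replace these three parts with three observations.

1. The chance of exploring an arm can be put directly into a one-step exponential moment. This shows that GR errs in epoch $r$ with probability $O(1/r)$, without counting exploration steps.
2. Every solved task was accepted, so an arm with a large empirical mean has a large fraction of accepted tasks.
3. The expected number of errors between epochs $r/2$ and $r$ is bounded. Markov's inequality then shows that the best arm has been sampled often enough.

The weight that we use is classical. It is the square root of a likelihood ratio, and Lemma 1 is a form of the standard bound on the Bhattacharyya coefficient [5]. The use of such moments under adaptive sampling goes back to Chernoff [6]. Reference [7] extended Chernoff's analysis to tests with sparse forced exploration, and is the closest precedent we know for the first observation. There the hypotheses are finitely many known distributions and exploration occurs at prescribed times. Here the arm means are unknown and exploration is random. Our contribution is the resulting analysis of GR.

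Section 2 recalls the model, and Section 3 gives the lower bound, for which we follow the already short argument of [1]. Section 4 proves the three upper bounds and compares the proofs. Section 5 concludes. Our theorems are numbered as in [1].

*Notations:* We write $x^+=\max\{x,0\}$, $\mathrm{Bern}(p)$ for the Bernoulli law with mean $p$, and $E^c$ for the complement of $E$. As in [1], the constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the parameters of the model and the strategy. They never depend on the time or the epoch.

## 2 System Model

There are $K$ task categories, or arms, and one task is recommended at each time step. Independently of the past, the worker accepts a task from arm $k$ with probability $q_k$, and solves an accepted task correctly with probability $p_k$. The *outcome* is $1$ if the task is accepted and solved correctly, and $0$ otherwise. Its law is $\mathrm{Bern}(\mu_k)$, where $\mu_k=q_kp_k$. Outcomes are observed only for gold tasks.

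Let $*$ be an arm with the largest mean, and let $\Delta_k=\mu_*-\mu_k$. Arm $k$ is *optimal* if $\Delta_k=0$ and *suboptimal* otherwise. We assume that $\mu_*>0$, since otherwise the regret is zero.

The first $K$ time steps form a calibration, in which the worker accepts one gold task from each arm. We allow these $K$ outcomes to be arbitrary elements of $\{0,1\}$. Starting the clock after the calibration would change the regret by at most $K$.

A gold task earns no reward. Suppose that $g\ge1$ gold tasks from arm $k$ have been accepted so far. Then a non-gold task from that arm has expected reward

$$
q_k\Big(p_k-\frac{\beta p_k(1-p_k)}{g}\Big)^+=\Big(\mu_k-\frac{a_k}{g}\Big)^+,
$$

where $\beta>0$ is fixed and $a_k=\beta q_kp_k(1-p_k)$. The regret $R(n)$ is $n\mu_*$ minus the expected total reward of the first $n$ time steps [1, (3)–(5)].

Equivalently, $R(n)$ is the expected total *loss*, where a gold task loses $\mu_*$ and a non-gold task from arm $k$ loses

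$$
\min\Big\{\mu_*,\ \Delta_k+\frac{a_k}{g}\Big\}. \tag{1}
$$

Every loss lies in $[0,1]$.

## 3 Optimal Regret Order

Let $a=\min_k(\Delta_k+a_k)$. This is at least the constant $\min_k a_k$ used in [1], and it is positive unless some optimal arm has $p_k=1$.

**Theorem 1.** *Every strategy satisfies $R(n)\ge2\sqrt{a\mu_*n}-a$ for all $n\ge1$.*

*Proof:* Let $f\ge1$ be the number of gold tasks among the first $n$ tasks. Since $g\le f$ in (1), each of the other $n-f$ tasks loses at least $\min\{\mu_*,a/f\}$. The total loss is therefore at least

$$
\min\Big\{n\mu_*+a,\ \ \mu_*f+\frac{an}{f}\Big\}-a .
$$

By the arithmetic–geometric mean inequality, both entries of the minimum are at least $2\sqrt{a\mu_*n}$. Taking expectations finishes the proof. ∎

Together with any theorem of the next section, this shows that the optimal regret is $\Theta(\sqrt n)$ whenever $a>0$.

## 4 Order Optimal Strategies

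We now treat the three strategies of [1]. The *empirical mean* of an arm is the average outcome of all gold tasks recommended from it so far, including rejected ones. The *leader* is the arm with the largest empirical mean, with ties broken arbitrarily. Fix $\alpha>0$, and let $\tau(r)=\lceil\alpha r^2\rceil$.

### 4.1 Greedy Recommendation Strategy

GR works in epochs. It has parameters $c>0$ and $0<d\le\min_{k\ne*}\Delta_k$, so that $*$ is the only optimal arm. We take $K\ge2$, since for $K=1$ it coincides with the strategy of Section 4.2.

> **Algorithm 1 (GR).** Epochs $1,\dots,K$ are the calibration steps. In each epoch $r>K$:
>
> 1. With probability $\epsilon_r=\min\{1,cK/(d^2r)\}$, draw the arm $c_r$ uniformly at random. Otherwise, let $c_r$ be the leader.
> 2. Recommend one gold task and then $\tau(r)-\tau(r-1)$ non-gold tasks, all from arm $c_r$.

**Theorem 2.** *If $c>2$, then GR satisfies $R(n)=O(\sqrt n)$.*

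*Proof:* We begin with a fact about a single outcome.

**Lemma 1.** *Let $0<v<u<\mu_*$, with $\mu_k\le v$ for every suboptimal arm $k$, and put $\delta=u-v$. There exist $\theta\in(0,1)$ and numbers $\lambda_k$, negative for optimal arms and positive for suboptimal arms, such that for every $k$,*

$$
\mathbb E\,e^{\lambda_k(Y-\theta)}\le1-\frac{\delta^2}{2}\qquad\text{when }Y\sim\mathrm{Bern}(\mu_k). \tag{2}
$$

To prove the lemma, let

$$
w(1)=\sqrt{\frac uv},\qquad w(0)=\sqrt{\frac{1-u}{1-v}} .
$$

Since $0<w(0)<1<w(1)$, we can write $w(y)=e^{\lambda(y-\theta)}$ with $\lambda>0$ and $\theta\in(0,1)$. For a Bernoulli variable $Y$, the expectation $\mathbb E\,w(Y)$ increases with the mean of $Y$, while $\mathbb E[1/w(Y)]$ decreases. The former at mean $v$ and the latter at mean $u$ both equal

$$
\sqrt u\sqrt v+\sqrt{1-v}\sqrt{1-u}\ \le\ \sqrt{(1+\delta)(1-\delta)}\ \le\ 1-\frac{\delta^2}{2},
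$$

where the first inequality is Cauchy–Schwarz. Taking $\lambda_k=\lambda$ for suboptimal arms and $\lambda_k=-\lambda$ for optimal arms proves Lemma 1.

Since $c>2$, we can choose $\mu_*-d<v<u<\mu_*$ with $\delta=d\sqrt{2/c}$. Every $k\ne*$ has $0\le\mu_k\le\mu_*-d<v$, so the lemma applies.

*Step 1: GR rarely chooses a suboptimal arm.* For $r\ge K$, let $T_k(r)$ be the number of gold tasks recommended from arm $k$ in the first $r$ epochs, and let $\bar Y_k(r)$ be their average outcome. Multiplying the weights $e^{\lambda_k(Y-\theta)}$ of these outcomes gives

$$
W_k(r)=\exp\big(\lambda_kT_k(r)(\bar Y_k(r)-\theta)\big). \tag{3}
$$

Let $E_r$ be the event that $W_k(r)<1$ for all $k$. By the signs of the $\lambda_k$, this means that $\bar Y_*(r)>\theta>\bar Y_k(r)$ for all $k\ne*$.

Put $r_0=\lceil cK/d^2\rceil\ge K$, and let $r>r_0$. Given the history $\mathcal F_{r-1}$ of the earlier epochs, arm $k$ is chosen in epoch $r$ with probability at least $\epsilon_r/K=2/(\delta^2r)$. If it is chosen, $W_k$ is multiplied by the weight of a fresh outcome. Otherwise $W_k$ does not change. Hence, by (2),

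$$
\mathbb E[W_k(r)\mid\mathcal F_{r-1}]\le\Big(1-\frac{2}{\delta^2r}\cdot\frac{\delta^2}{2}\Big)W_k(r-1)=\frac{r-1}{r}\,W_k(r-1). \tag{4}
$$

It follows that $r\,\mathbb EW_k(r)\le r_0\,\mathbb EW_k(r_0)<\infty$, and Markov's inequality gives

$$
\mathbb P(E_r^c)\le\sum_{k=1}^K\mathbb EW_k(r)=O(1/r). \tag{5}
$$

On $E_{r-1}$, the leader at the start of epoch $r$ is $*$. Therefore

$$
\mathbb P(c_r\ne*)\le\epsilon_r+\mathbb P(E_{r-1}^c)=O(1/r). \tag{6}
$$

*Step 2: The optimal arm receives many gold tasks.* For $r\ge2K$, let $B_r$ count the epochs $j\in(r/2,r]$ with $c_j\ne*$. By (6), $\mathbb EB_r$ is a sum of at most $r$ terms that are uniformly $O(1/r)$, so $\mathbb EB_r=O(1)$. Since $T_*(r)\ge r/2-B_r$, Markov's inequality gives

$$
\mathbb P\big(T_*(r)<r/4\big)\le\mathbb P(B_r>r/4)\le\frac{4\,\mathbb EB_r}{r}=O(1/r). \tag{7}
$$

*Step 3: Each epoch has bounded expected loss.* By (5)–(7), outside an event of probability $O(1/r)$ we have

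$$
c_r=*,\qquad \bar Y_*(r)>\theta,\qquad T_*(r)\ge r/4 .
$$

Every gold task with outcome $1$ was accepted. So when these three conditions hold, the non-gold tasks of epoch $r$ have $g\ge T_*(r)\bar Y_*(r)\ge\theta r/4$ in (1), and each loses at most $4a_*/(\theta r)$. When they fail, each loses at most $1$. Thus a non-gold task in epoch $r$ has expected loss $O(1/r)$.

Epoch $r$ contains one gold task and at most $2\alpha r+1$ non-gold tasks, so its expected loss is $O(1)$. The first $M$ epochs contain at least $\alpha M^2-\tau(K)$ time steps, so a deterministic number $O(\sqrt n)$ of epochs covers the first $n$ time steps. Since losses are non-negative, $R(n)=O(\sqrt n)$. ∎

### 4.2 Uniform-Pulling Recommendation Strategy

UR tests every arm in every epoch, so Step 2 is not needed. From now on, several arms may be optimal.

> **Algorithm 2 (UR).** Epoch $1$ is the whole calibration. In each epoch $r\ge2$, recommend one gold task per arm, followed by $\tau(r)-\tau(r-1)$ non-gold tasks from the resulting leader.

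**Theorem 3.** *UR satisfies $R(n)=O(\sqrt n)$.*

*Proof:* Apply Lemma 1 with $v<u<\mu_*$ close enough to $\mu_*$, and let $\rho=1-\delta^2/2$. Define $W_k(r)$ and $E_r$ as before, now with $T_k(r)=r$. The calibration outcome has bounded weight, and the other $r-1$ weights are independent and satisfy (2). Hence

$$
\mathbb P(E_r^c)\le\sum_{k=1}^K\mathbb EW_k(r)=O(\rho^r).
$$

On $E_r$, exactly the optimal arms have empirical mean above $\theta$. The leader is then optimal, and at least $\theta r$ of its gold tasks were accepted. Let $\bar a$ be the largest $a_k$ among the optimal arms. By (1), a non-gold task from the leader has expected loss at most

$$
\frac{\bar a}{\theta r}+O(\rho^r)=O(1/r). \tag{8}
$$

Epoch $r$ contains $K$ gold tasks and at most $2\alpha r+1$ others, so its expected loss is $O(1)$. Again, $O(\sqrt n)$ epochs cover the first $n$ time steps. ∎

### 4.3 $\epsilon$-First Recommendation Strategy

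The last strategy, which [1] adapted from [8], knows $n$ in advance. It spends the initial fraction $\epsilon=KH/n$ of its time on gold tasks.

> **Algorithm 3 ($\epsilon$-first).** Recommend $H$ gold tasks per arm, counting the calibration. Use the remaining $n-KH$ time steps for non-gold tasks from the resulting leader.

**Theorem 4.** *With $\epsilon=\Theta(1/\sqrt n)$, the $\epsilon$-first strategy satisfies $R(n)=O(\sqrt n)$.*

*Proof:* The gold tasks are those that UR recommends in its first $H$ epochs, so (8) applies with $r=H$. Hence $R(n)\le KH+O(n/H)$, and $H=\Theta(\sqrt n)$. ∎

### 4.4 Discussions

The following table compares the two proofs for GR.

| Purpose | Proof in [1] | Present proof |
|---|---|---|
| Bound $\mathbb P(c_r\ne*)$ | Theorem 3 of [2] | Lemma 1 and the recursion (4) |
| Show that $T_*(r)$ is large | A split into greedy and random choices, three auxiliary events, three Hoeffding estimates and a Bernstein estimate | Markov's inequality in (7) |
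| Count accepted gold tasks | An inverse moment of a conditional binomial law | $g\ge T_*(r)\bar Y_*(r)$ |

The restriction to the epochs in $(r/2,r]$ is what makes Markov's inequality sufficient. Summing (6) over all earlier epochs would give $O(\log r)$ expected errors, and this logarithm would carry over to the regret.

Our proof also avoids two steps of [1] that need more care.

- The derivation of [1, (16)] treats the number of accepted gold tasks after calibration as binomial given $T_*(r)$. Under GR, rejections lower the empirical mean and so influence $T_*(r)$. The conditional law therefore need not be binomial.
- The derivation of [1, (25)] bounds $\frac1{2K}\sum_{i\le\lceil r/(2K)\rceil}\epsilon_i$ from below by a quantity asymptotic to $(c/d^2)\ln r$. That expression is asymptotic to only half of this quantity.

Theorem 2 shows that the statement in [1] is nevertheless correct as printed, and that its hypothesis $c>5d^2$ can be dropped.

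Finally, the lower bound of order $\sqrt n$ requires a non-degeneracy condition such as $a>0$, which is implicit in [1]. If the optimal arm is unique and $p_*=1$, then $\bar a=0$ in (8). The $\epsilon$-first strategy with $H=\lceil\ln n/\ln(1/\rho)\rceil$ then has regret $O(\log n)$.

## 5 Conclusion

We have given a self-contained proof that the three strategies of Kang and Tay attain the optimal regret order $\sqrt n$. For the greedy strategy, one recursion and two applications of Markov's inequality replace both the quoted $\epsilon$-greedy theorem and the subsequent tail analysis. The proof covers every $c>2$. We have not tried to find the smallest admissible $c$.
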